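# Structural Independence of Piecewise Affine Variables without a Reference Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $U=(U_i)_{i\in I}$ be finitely many independent random vectors, and let $X$, $Y$ and $Z$ be piecewise affine functions of $U$. We determine when $X \perp\!\!\!\perp Y \mid Z$ follows from the independence of $U$ alone, that is, when it holds for every choice of marginal laws, singular ones included. Mayer's theory of structural independence answers this question within one measure class, by a criterion that itself contains a conditional independence. Our criterion mentions no measure. We attach a history to every *germ*, a value of $Z$ together with a list of directions, and prove that the independence always holds if and only if the histories of $X$ and $Y$ are disjoint at all germs. For rational coefficients this is decidable.

The main step shows that a measure which vanishes on hyperplanes and sustains a linear feedback loop is absolutely continuous in the directions of the loop. It follows that, for real $U_i$, an independence of piecewise affine variables that holds for all densities holds for all atomless laws.

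Finally, an example with three factors shows that germs cannot be replaced by events. This refutes Mayer's conjecture on a reference-free history, if that history is required to bound the histories of the individual measures.

# 1 Introduction

Which conditional independences can be asserted about functions of independent variables when nothing is known about their laws? On finite spaces the answer is combinatorial [1, 2]. Mayer [3] gave an answer on arbitrary spaces, for laws that share their nullsets with a reference measure. He left two problems open: to describe his disintegration condition without probability [3, Section 10.1], and to remove the reference measure [3, Section 10.6]. We solve the second problem for piecewise affine functions of finitely many factors, with a criterion that involves no probability.

A *polyhedron* is the solution set of finitely many affine equations and strict inequalities. A *polyhedral set* is a finite union of polyhedra. Let $I$ be finite, let $\Omega_i\subseteq\mathbb R^{d_i}$ be nonempty polyhedral sets, and let $U_i$ be the projections of $\Omega=\prod_i\Omega_i$. A map from $\Omega$ to a Euclidean space is *piecewise affine* if $\Omega$ is a finite union of polyhedra on each of which the map is affine. Continuity is not required. The class contains ReLU and threshold networks, decision trees, order statistics, and all variables on finite spaces.

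**In the following**, $X$, $Y$ and $Z$ are piecewise affine unless stated otherwise, and $\Pi$ is the set of *all* product probability measures on $\Omega$. For $J\subseteq I$ we put $\overline J=I\setminus J$. The point that agrees with $\omega$ on $J$ and with $\omega'$ on $\overline J$ is written $\omega_J\omega'_{\overline J}$.

The difficulty already appears in a version of [3, Example 8.1].

**Example 1.1**: Let $U_1=(a,\xi)$ and $U_2=(b,\eta)$ take values in $\{0,1\}\times\mathbb R$. Fix reals $A,B$ with $AB\neq1$, and let $Z=(x,y)$ be the solution of
$$x+aBy=\xi,\qquad y+bAx=\eta .$$
Every fibre of $Z$ is a $2\times2$ rectangle, so $U_1\perp\!\!\!\perp U_2\mid Z$ for all discrete laws. For laws with positive densities, the conditional odds ratio of $a$ and $b$ is the Jacobian $|1-AB|$.

Rectangles therefore do not suffice. Nor is it clear that rectangles and Jacobians do. Singular laws have no change of variables formula, and one might expect a law of fractional dimension to produce a fractional power of the Jacobian. We show that this does not happen.

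Call a law *flat* if it is a finite mixture of laws, each of which has a density on some affine subspace. Point masses are flat. Germs $\zeta$ and their histories $\mathcal H(X|\zeta)\subseteq I$ are defined in Section 5, using only linear algebra.

**Theorem 1.2**: For piecewise affine $X,Y,Z$ the following are equivalent.

1. $X\perp\!\!\!\perp_P Y\mid Z$ for all $P\in\Pi$.
2. $X\perp\!\!\!\perp_P Y\mid Z$ for all $P\in\Pi$ with flat marginals.
3. $\mathcal H(X|\zeta)\cap\mathcal H(Y|\zeta)=\emptyset$ for all germs $\zeta$.

If the $\Omega_i$ and $X,Y,Z$ are given with rational coefficients, these conditions are decidable.

Section 2 discusses earlier work, and Section 3 recalls the theory with a reference measure. Section 4 proves that singular measures obey the Jacobian rule of Example 1.1. Section 5 constructs the history, and Section 6 proves the equivalence above. Section 7 proves decidability and solves Example 1.1 in every dimension. Section 8 contains the counterexample to a history indexed by events. Section 9 applies the results to structural causal models, and Section 10 describes what remains open. Standard facts about measures are collected in Appendix A.

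# 2 Related work

The model for results of this kind is $d$-separation, which lists the independences between nodes that hold in all distributions compatible with a directed acyclic graph [4]. Garrabrant [1] proved the analogous theorem for arbitrary functions on a finite product, by factoring polynomials. It was recast in [2]. A closely related criterion had appeared in database privacy [5].

Our starting point is [3]. It allows arbitrary measurable variables and infinite index sets, and is more general than this paper in both respects. Its history depends on the reference measure, and [3, Example 8.2] shows that no single random index set agrees with all these histories.

For smooth maps and laws with densities, the role of the Jacobian is known. Alabert, Ferrante and Nualart [6] characterized the conditional independence of two independent variables, given the solution of an implicit system, by a factorization property. The multidimensional version is in [7]. The same determinant makes $d$-separation fail in nonlinear cyclic models [8]. Our determinant condition is of this type. What is new is that its restrictions to affine subspaces control all laws.

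For max-linear Bayesian networks, which are piecewise affine after taking logarithms, Améndola, Klüppelberg, Lauritzen and Tran [9] described the independences between nodes under atomless innovations with full support. Their proofs use the tropical structure of these models.

Lemma 4.4 below resembles the Darmois–Skitovich theorem [10], with measure classes in place of measures and absolute continuity in place of normality. Its proof borrows two classical ideas. One is the use of quasi-invariant measures and difference sets in the Mackey–Weil theorem [11]. The other is Gleason's method of counting how many multiples of an element stay near the identity [12].

# 3 Overview of the theory with a reference measure

**In this section**, the $\Omega_i$ may be any standard Borel spaces and $X,Y,Z$ any Borel maps to Euclidean spaces. We write $P_z$ for the conditional law of $U$ given $Z=z$.

**Definition 3.1** (splitting): A set $J\subseteq I$ *splits* a probability measure $\rho$ on $\Omega$ if, under $\rho$, the variables $U_J$ and $U_{\overline J}$ are independent, $X$ is almost surely a function of $U_J$, and $Y$ is almost surely a function of $U_{\overline J}$.

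Equivalently, for independent $\omega,\omega'$ with law $\rho$, the point $\omega_J\omega'_{\overline J}$ has law $\rho$ and almost surely has the $X$-value of $\omega$ and the $Y$-value of $\omega'$.

If almost every $P_z$ is split by some $J$, then $X\perp\!\!\!\perp_PY\mid Z$. Mayer's history $\mathcal H_P(X|Z)$ is, at almost every $z$, the least $J$ that splits $P_z$ when $Y$ is taken to be constant. His completeness theorem [3, Theorem 6.3.5] takes the following form. For finite $I$ it has a short proof by the method of [1], which we include.

**Theorem 3.2**: Let $\mathbb P$ be a product measure. Suppose that $X\perp\!\!\!\perp_PY\mid Z$ for all product measures $P\sim\mathbb P$. Then almost every $\mathbb P_z$ is split by some $J$.

*Proof*: Choose refining finite partitions $\mathcal C_i^n$ that generate the Borel sets of $\Omega_i$. For fixed $n$, introduce a variable $x_{i,c}$ for each $c\in\mathcal C_i^n$, and put
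$$F_S=\sum_{(c_i)}\mathbb P_z\Big(S\cap\prod_ic_i\Big)\prod_ix_{i,c_i}.$$
Positive rational values of the variables define, after normalization, product densities with respect to $\mathbb P$. Hence for almost every $z$ the polynomial identity $F_SF_T=F_{S\cap T}F_\Omega$ holds for all $n$ and all $S,T$ in countable algebras generating $\sigma(X)$ and $\sigma(Y)$.

The polynomial $F_\Omega$ is homogeneous of degree one in each group $(x_{i,c})_c$. So its irreducible factors partition $I$ into blocks. Each factor divides all $F_S$ or all $F_T$. Let $\overline J$ be the union of the blocks whose factors divide all $F_S$. Comparing coefficients gives $(X,U_J)\perp\!\!\!\perp U_{\overline J}$ and $(Y,U_{\overline J})\perp\!\!\!\perp U_J$ under $\mathbb P_z$, with each $U_i$ rounded to $\mathcal C_i^n$. Some $J$ occurs for infinitely many $n$, and for this $J$ the rounding can be dropped. As $X$ and $Y$ are functions of $U$, this $J$ splits $\mathbb P_z$. □

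# 4 Feedback and singular measures

The goal of this section is Theorem 4.6, which extends the odds ratio of Example 1.1 to singular laws in any dimension. All measures here are finite Borel measures on Euclidean spaces, apart from Lebesgue measure $\mathrm{Leb}$. We use Lemmas A.1 and A.2 freely.

**Definition 4.1**: A measure on an affine space $L$ is *spread* on $L$ if it vanishes on all proper affine subspaces of $L$.

Let $\mu_v$ be the translate of $\mu$ by $v$, and put $d_\mu(v)=\sup_S|\mu_v(S)-\mu(S)|$. We call $\mu$ *continuous along* a linear subspace $V$ if $d_\mu(v)\to0$ as $v\to0$ in $V$. Continuity along a vector means continuity along its span.

**In the following**, $A:E\to F$ and $B:F\to E$ are linear maps between Euclidean spaces. For large $n$ we have $E=E_0\oplus E_\infty$, where $E_0=\ker(BA)^n$ and $E_\infty=(BA)^nE$. In the same way $AB$ gives $F=F_0\oplus F_\infty$. The maps $A$ and $B$ respect these decompositions, and $AE_\infty=F_\infty$.

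**Definition 4.2** (feedback measure): A measure $\pi$ on $E\times F$ is a *feedback measure* if $\pi$ and its images under the shears $(x,y)\mapsto(x+By,y)$ and $(x,y)\mapsto(x,y+Ax)$ are each absolutely continuous with respect to some product measure.

This property passes to every $\pi'\ll\pi$. Note that a measure which is absolutely continuous with respect to some product is so with respect to the product of its marginals.

## 4.1 Feedback forces absolute continuity

The first lemma says that $A$ and $B$ turn short translations of moderate effect into translations of small effect.

**Lemma 4.3**: Let $\pi\neq0$ be a feedback measure with marginals $\mu,\nu$, and let $0<\varepsilon\le\frac12$. There are probability measures $\mu'\ll\mu$ and $\nu'\ll\nu$, compact sets $K\subseteq E$ and $K'\subseteq F$ with $\mu'(K),\nu'(K')>\frac34$, and $r>0$ such that

1. $d_{\mu'}(v)\le\frac12$ implies $v\in K-K$,
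2. $v\in K-K$ and $|v|\le r$ imply $d_{\nu'}(Av)\le\varepsilon$,

and the same holds with $(\nu',K',B,\mu')$ in place of $(\mu',K,A,\nu')$.

*Proof*: We have $\pi\sim(\mu\times\nu)|_D$ for a Borel set $D$. Approximating $D$ by finite disjoint unions of rectangles, we find normalized restrictions $\mu',\nu'$ of $\mu,\nu$ with $(\mu'\times\nu')(D)>1-\varepsilon/12$. By Markov's inequality, the section $D_x$ satisfies $\nu'(D_x)\ge1-\varepsilon/3$ on a set of $x$ of $\mu'$-measure greater than $\frac34$.

The image of $(\mu'\times\nu')|_D$ under $(x,y)\mapsto(x,y+Ax)$ has a density $h$ with respect to $\mu'\times\nu_1$, for some $\nu_1$. So for $\mu'$-almost every $x$,
$$(\nu'|_{D_x})_{Ax}=h(x,\cdot)\,\nu_1 .$$
The map $x\mapsto h(x,\cdot)$ is measurable into the separable space $L^1(\nu_1)$. By Lusin's theorem it is uniformly continuous on a compact set $K$ with $\mu'(K)>\frac34$ on which both preceding statements hold. For $x,x'\in K$ close enough, the triangle inequality gives $d_{\nu'}(Ax-Ax')\le\varepsilon/3+\varepsilon/3+\varepsilon/3$. This is 2.

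If $d_{\mu'}(v)\le\frac12$, then $\mu'(K+v)>\frac14$, so $K+v$ meets $K$. This is 1. The set $K'$ is constructed symmetrically. □

**Lemma 4.4**: A feedback measure $\pi$ whose first marginal is spread on $E$ is continuous along $E_\infty\times F_\infty$.

*Proof*: It suffices to show that every nonzero such $\pi$ dominates a nonzero measure that is continuous along $E_\infty\times F_\infty$. Indeed, the singular part of $\pi$ in Lemma A.2.3 must then vanish.

*Step 1.* Choose subspaces $V\subseteq E$ and $V'\subseteq F$ with $\dim V+\dim V'$ maximal such that some nonzero $\pi'\ll\pi$ is continuous along $V\times V'$. Replace $\pi$ by $\pi'$, and let $\mu,\nu$ be its marginals.

No nonzero restriction $\mu|_S$ is continuous along a vector $v\notin V$. Otherwise $\pi|_{S\times F}\ll\mu|_S\times\nu$ would be continuous along $(V+\mathbb Rv)\times V'$. The same holds for $\nu$ and $V'$.

*Step 2.* We claim that $AV\subseteq V'$ and $BV'\subseteq V$. Apply Lemma 4.3 with $\varepsilon=\frac12$. For short $v\in V$ and all $t\in[0,1]$ we have $d_{\mu'}(tv)\le\frac12$, hence $d_{\nu'}(tAv)\le\frac12$. By Lemma A.2.4 and Step 1, $Av\in V'$. The other inclusion is symmetric.

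The image of $\pi$ in $E/V\times F/V'$ is therefore a feedback measure for the induced maps. Its first marginal $\bar\mu$ is spread. If $\bar\mu|_S$ is continuous along a nonzero vector, then, identifying $E/V$ with a complement of $V$, so is $\mu|_{S\times V}\ll\bar\mu|_S\times\mathrm{Leb}_V$. By Step 1 this forces $\bar\mu(S)=0$.

We will show that $BA$ is nilpotent on $E/V$. This gives $E_\infty\subseteq V$ and $F_\infty=AE_\infty\subseteq V'$, as required. So we pass to the quotients, and assume that no nonzero restriction of $\mu$ is continuous along a nonzero vector.

*Step 3.* Put $R=BA$. Choose an integer $M\ge2$ with $M|\theta|>1$ for all nonzero eigenvalues $\theta$ of $R$. Apply Lemma 4.3 with $\varepsilon=1/(2M)$, and write $d=d_{\mu'}$. Going once around the loop, we obtain $r'>0$ such that
$$v\in K-K,\ |v|\le r'\quad\Longrightarrow\quad d(Rv)\le\tfrac1{2M}.\tag{1}$$

Next, there is $n_0\ge 2$ such that for all $n\ge n_0$,
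$$d(jv)\le\tfrac12\ \text{ for } j=1,\dots,n\quad\Longrightarrow\quad n|v|\le r'.\tag{2}$$
Otherwise there are counterexamples $v_n$ for arbitrarily large $n$. The vectors $nv_n$ lie in $K-K$, so a subsequence converges to some $w\ne0$. For $t\in[0,1]$ we have $\lfloor tn\rfloor v_n\to tw$, and lower semicontinuity gives $d(tw)\le\frac12$. By Lemma A.2.4 a nonzero restriction of $\mu$ is continuous along $w$, a contradiction.

Let $v\in K-K$ be so short that $M^n|R^nv|\le r'$ for the finitely many $n\ge0$ with $M^n<n_0$. We show by induction that for all $n$,
$$M^n|R^nv|\le r'\quad\text{and}\quad jR^nv\in K-K\ \text{ for }1\le j\le M^n .$$
This is clear for $n=0$. If it holds for $n$, then (1) gives $d(jR^{n+1}v)\le1/(2M)$ for $j\le M^n$. By subadditivity, $d(jR^{n+1}v)\le\frac12$ for $j\le M^{n+1}$, so these vectors lie in $K-K$. The bound on $M^{n+1}|R^{n+1}v|$ follows from the choice of $v$ or from (2).

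Thus $(MR)^nv$ is bounded. All nonzero eigenvalues of $MR$ lie outside the unit circle, so $v\in E_0$. Hence the part of $K$ in any sufficiently small ball lies in a coset of $E_0$. Some such part has positive $\mu'$-measure, and $\mu'$ is spread. So $E_0=E$. □

## 4.2 The four measure theorem

For $j,k\in\{0,1\}$, let $\phi_j$ and $\psi_k$ be affine maps from a Euclidean affine space $L$ to Euclidean affine spaces. Assume that all four maps $(\phi_j,\psi_k)$ are bijections onto the products of the targets, and let $\Delta_{jk}$ be their absolute determinants. Given measures $\mu_j,\nu_k$ on the targets, put
$$m_{jk}=(\phi_j,\psi_k)^{-1}_*(\mu_j\times\nu_k).$$
Let $\rho_{jk}$ be the density of $m_{jk}$ with respect to $m=\sum m_{jk}$. We are interested in the identity
$$\Delta_{01}\Delta_{10}\,\rho_{00}\rho_{11}=\Delta_{00}\Delta_{11}\,\rho_{01}\rho_{10}\quad\text{almost everywhere.}\tag{3}$$
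It is homogeneous, so $m$ may be replaced by any $\sigma$-finite dominating measure. It is also invariant under affine changes of coordinates in $L$ and in the targets. We can therefore assume that $L=E\times F$ and
$$\phi_j(x,y)=x+jBy,\qquad\psi_k(x,y)=y+kAx.$$
Then $\Delta_{11}=|\det(1-BA)|$, and the other three determinants equal one.

**Lemma 4.5**: If $BA$ is nilpotent, then (3) holds for arbitrary $\mu_j,\nu_k$.

*Proof*: All $\Delta_{jk}$ equal one. We use induction on $\dim L$, the case $\dim L=0$ being trivial. If $\dim L>0$, then $A$ and $B$ are not both surjective. By symmetry, assume that there is a functional $f\ne0$ on $E$ with $fB=0$. Then $f\circ\phi_0=f\circ\phi_1$.

Let $\theta=f_*(\mu_0+\mu_1)$, and write $\mu_j=\int\mu_j^t\,\theta(\mathrm dt)$ with $\mu_j^t$ carried by $\{f=t\}$. Then $m_{jk}=\int m^t_{jk}\,\theta(\mathrm dt)$, where $m_{jk}^t$ is built from $\mu_j^t$ and $\nu_k$ and is carried by $\{f(x)=t\}$. For almost every $t$, the $\rho_{jk}$ are densities of the $m^t_{jk}$ with respect to their sum. Up to translations, these are the four measures for the maps $A|_{\ker f}$ and $B:F\to\ker f$. The induction hypothesis applies to them. □

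**Theorem 4.6** (four measures): If $\mu_0,\mu_1,\nu_0,\nu_1$ are spread, then (3) holds.

*Proof*: Let $G$ be the set on which all four densities are positive. We first treat its complement. Write $D_r$ for the ball of radius $r$ around $z\in L$. There is a constant $C>1$ with
$$m_{jk}(D_r)\le\mu_j(\phi_jD_r)\,\nu_k(\psi_kD_r)\le m_{jk}(D_{Cr}).$$
Therefore $m_{00}(D_r)m_{11}(D_r)\le m_{01}(D_{Cr})m_{10}(D_{Cr})$. Divide by $m(D_r)^2$, and let $r\to0$ along radii for which $m(D_{Cr})/m(D_r)$ stays bounded. By Lemma A.3, $\rho_{01}\rho_{10}=0$ implies $\rho_{00}\rho_{11}=0$ almost everywhere. The converse is symmetric. So both sides of (3) vanish almost everywhere outside $G$.

The measure $\pi=m|_G$ is absolutely continuous with respect to every $m_{jk}$. It is thus a feedback measure with spread first marginal. By Lemma 4.4 it is continuous along $E_\infty\times F_\infty$.

Let $\bar\mu_j$ be the projection of $\mu_j$ to $E_0$, and let
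$$\mu_j|_{S_j}=f_j\cdot(\bar\mu_j\times\mathrm{Leb}_{E_\infty})$$
be the absolutely continuous part of $\mu_j$ as in Lemma A.2.3. Define $\nu_k|_{T_k}=g_k\cdot(\bar\nu_k\times\mathrm{Leb}_{F_\infty})$ likewise. The measure $(\phi_j)_*\pi\ll\mu_j$ is continuous along $E_\infty$, so it is carried by $S_j$. Similarly $(\psi_k)_*\pi$ is carried by $T_k$. Hence restricting $\mu_j$ to $S_j$ and $\nu_k$ to $T_k$ does not change the four measures on $G$. On $G$ we get
$$m_{jk}=\Delta_{jk}\,(f_j\circ\phi_j)(g_k\circ\psi_k)\cdot\big(\bar m_{jk}\times\mathrm{Leb}_{E_\infty\times F_\infty}\big),$$
where $\bar m_{jk}$ are the four measures of $\bar\mu_j,\bar\nu_k$ on $E_0\times F_0$. Here we used that the determinants on $E_0\times F_0$ equal one. Lemma 4.5 applies to the $\bar m_{jk}$, and (3) follows. □

# 5 Construction of the history

The finite history is read from one fibre of $Z$. Example 1.1 shows that we also need to know how the fibre moves with $z$, and in which directions $z$ is allowed to move.

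**Definition 5.1** (germ): A *germ* $\zeta=(z;e_1,\dots,e_l)$ consists of a point $z$ of the codomain of $Z$ and $l\ge0$ linearly independent vectors. Put $L_\zeta=z+\operatorname{span}(e_1,\dots,e_l)$. A property of points of $L_\zeta$ *holds at* $\zeta$ if it holds at
$$z+\varepsilon e_1+\varepsilon^2e_2+\dots+\varepsilon^le_l$$
for all sufficiently small $\varepsilon>0$.

A nonzero affine function on $L_\zeta$ is a nonzero polynomial in $\varepsilon$ along this curve, so it has a definite sign at $\zeta$. Consequently, for a property that defines a polyhedral set, either it or its negation holds at $\zeta$. Moreover, finitely many such properties that hold at $\zeta$ hold together on a nonempty open subset of $L_\zeta$.

**Definition 5.2** (section, weight): Let $\mathrm{Aff}_i(\zeta)$ be the set of affine maps $s_i:L_\zeta\to\mathbb R^{d_i}$ whose value lies in $\Omega_i$ at $\zeta$. Let $s=(s_i)\in\prod_i\mathrm{Aff}_i(\zeta)$. If $s$ maps $L_\zeta$ bijectively onto $\prod_is_i(L_\zeta)$, let $\operatorname{vol}(s)$ be the factor by which it multiplies $l$-dimensional volume. Otherwise put $\operatorname{vol}(s)=0$. The *weight* of $s$ is
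$$w_\zeta(s)=\begin{cases}\operatorname{vol}(s)&\text{if }Z\circ s=\mathrm{id}\text{ at }\zeta,\\0&\text{otherwise.}\end{cases}$$
We call $s$ a *section* if $w_\zeta(s)>0$.

**Definition 5.3** (disintegration, generation): A set $J\subseteq I$ *disintegrates* $\zeta$ if $w_\zeta(s)$ is a function of $s_J$ times a function of $s_{\overline J}$. It *generates* $X$ at $\zeta$ if, in addition, $X\circ s=X\circ t$ at $\zeta$ for all sections $s,t$ with $s_J=t_J$.

Disintegration is equivalent to $w_\zeta(s)w_\zeta(t)=w_\zeta(s_Jt_{\overline J})w_\zeta(t_Js_{\overline J})$ for all $s,t$. For $l=0$ the sections are the points of $Z^{-1}(z)$, all with weight one, and we recover the definitions of [2].

**Lemma 5.4**: If $J$ and $K$ generate $X$ at $\zeta$, then so does $J\cap K$.

*Proof*: We may assume that there is a section $o$. Put $w=w_\zeta/w_\zeta(o)$ and $s^J=s_Jo_{\overline J}$. Disintegration along $J$ and then along $K$ gives
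$$w(s)=w(s^{J\cap K})\,w(s^{J\setminus K})\,w(s^{\overline J}).$$
So $J\cap K$ disintegrates $\zeta$. Let $s,t$ be sections that agree on $J\cap K$. Then $s_Jt_{\overline J}$ is a section that agrees with $s$ on $J$ and with $t$ on $K$. Hence $X\circ s=X\circ t$ at $\zeta$. □

Since $I$ always generates $X$, we can make the following definition.

**Definition 5.5** (history): The *history* $\mathcal H(X|\zeta)$ is the least set that generates $X$ at $\zeta$.

We say that $J$ *separates at* $\zeta$ if all sections $s,t$ satisfy
$$\operatorname{vol}(s)\operatorname{vol}(t)=\operatorname{vol}(s_Jt_{\overline J})\operatorname{vol}(t_Js_{\overline J}),\tag{4}$$
$$(X,Y,Z)\circ(s_Jt_{\overline J})=(X\circ s,\;Y\circ t,\;\mathrm{id})\quad\text{at }\zeta.\tag{5}$$

**Lemma 5.6**: $\mathcal H(X|\zeta)\cap\mathcal H(Y|\zeta)=\emptyset$ if and only if some $J$ separates at $\zeta$. In that case $J=\mathcal H(X|\zeta)$ does.

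*Proof*: '$\Rightarrow$': Let $J=\mathcal H(X|\zeta)$. By disintegration, both mixtures of two sections $s,t$ are sections, and (4) holds. The section $s_Jt_{\overline J}$ agrees with $s$ on $J$ and with $t$ on $\mathcal H(Y|\zeta)$. This gives (5).

'$\Leftarrow$': By (4) and (5), the involution $(s,t)\mapsto(s_Jt_{\overline J},t_Js_{\overline J})$ preserves the set of pairs of sections and the product of their weights. So $J$ and $\overline J$ disintegrate $\zeta$. By (5), $J$ generates $X$ and $\overline J$ generates $Y$. □

# 6 The fundamental theorem without a reference measure

We connect germs and measures through the set of values of $Z$ at which a given $J$ fails for a geometric reason. This set depends on a measure only through the affine subspaces that carry it.

## 6.1 Frames and obstructions

**Definition 6.1.1** (frame): A *frame* assigns to each $i$ a nonempty countable family of affine subspaces $\ell\subseteq\mathbb R^{d_i}$ such that $\Omega_i\cap\ell$ has nonempty interior in $\ell$. These interiors are the *sheets*, and $\tilde\Omega_i$ is their disjoint union. A product probability measure on $\tilde\Omega=\prod_i\tilde\Omega_i$ *fits* the frame if each marginal is spread on each sheet. It is *of Lebesgue type* if each marginal is equivalent to Lebesgue measure on each sheet.

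By Lemma A.1, every $P\in\Pi$ is the image of a measure that fits some frame. We regard $X,Y,Z$ as functions on $\tilde\Omega$, which does not change their joint law.

**In the following**, a frame is fixed.

A *chart* is a box $N=\prod_iN_i$ on which $X,Y,Z$ are affine, where each $N_i$ is an open ball from a fixed countable base of a sheet. A point is *regular* if it lies in a chart. In each product of sheets, the other points lie in finitely many hyperplanes, so they form a nullset for every fitting $P$.

The set $Z(N)$ is open in its affine hull $L$, and we call $N$ an *$L$-chart*. Let $\lambda=Z_*P$, and let $\lambda_L$ be the image of the restriction of $P$ to the union of the $L$-charts. Then $\lambda_L$ is spread on $L$. So $\lambda=\sum_L\lambda_L$ is a countable sum of mutually singular measures. It follows that for $\lambda_L$-almost every $z$, the measure $P_z$ is carried by the points of $L$-charts that lie over $z$.

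**Definition 6.1.2** (rectangular, balanced): Fix $J$. An $L$-chart $N$ is *rectangular* if there are affine maps $\phi,\psi,\alpha,\beta$ such that $(\phi,\psi)$ is a bijection from $L$ to the product of the targets and
$$\phi(Z(\omega))=\alpha(\omega_J),\qquad\psi(Z(\omega))=\beta(\omega_{\overline J})\qquad(\omega\in N).$$
A pair of $L$-charts $N^0,N^1$ is *balanced* if both are rectangular, all four maps $(\phi_j,\psi_k)$ are bijective, and $\Delta_{00}\Delta_{11}=\Delta_{01}\Delta_{10}$.

Let $W_J$ and $W_{\overline J}$ be the images, under the linear part of $Z|_N$, of the directions of $N_J$ and $N_{\overline J}$. They span the direction of $L$. The chart is rectangular exactly when $W_J\cap W_{\overline J}=0$, or equivalently when a nonempty fibre of $Z|_N$ is a product set along $J$. Then $\phi$ and $\psi$ are the quotient maps by $W_{\overline J}$ and $W_J$, up to affine isomorphisms of the targets. So balance does not depend on their choice. The maps $\alpha$ and $\beta$, extended affinely, are surjective.

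**Definition 6.1.3** (obstruction set): Let $O_J(L)$ be the set of $z\in L$ for which there are $L$-charts $N^0,N^1$ and points $\omega\in N^0$, $\omega'\in N^1$ over $z$ such that one of the following holds:

1. the pair $N^0,N^1$ is not balanced;
2. the point $\omega_J\omega'_{\overline J}$ is regular and violates
$$(X,Y,Z)(\omega_J\omega'_{\overline J})=(X(\omega),Y(\omega'),z).\tag{6}$$

The set $O_J(L)$ is open in $L$. Indeed, both alternatives are open conditions on $\omega,\omega'$, and $Z$ is an open map from each $L$-chart to $L$.

We record an observation that is used twice. Let $N^0,N^1$ be rectangular with all four $(\phi_j,\psi_k)$ bijective, and put $Q=Z(N^0)\cap Z(N^1)$. On $N^j_J\times N^k_{\overline J}$ define
$$Z^{jk}=(\phi_j,\psi_k)^{-1}\circ(\alpha_j\times\beta_k).$$
Then $Z^{jj}=Z$. Since charts are boxes, a point at which $Z^{jk}$ takes a value $z\in Q$ has the form $\omega_J\omega'_{\overline J}$ with $\omega\in N^j$ and $\omega'\in N^k$ over $z$. Hence
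$$\text{if alternative 2 does not occur over }z\in Q,\text{ then }Z^{jk}=z\text{ implies }Z=z\text{ at regular points.}\tag{7}$$

## 6.2 Soundness

**Theorem 6.2.1**: Let $P$ fit the frame. For $\lambda_L$-almost every $z\notin O_J(L)$, the set $J$ splits $P_z$.

*Proof*: Let $N^0,N^1$ be $L$-charts, and let $S_j\subseteq N^j_J$ and $T_k\subseteq N^k_{\overline J}$ be Borel sets. We claim that for $\lambda_L$-almost every $z\notin O_J(L)$,
$$P_z(S_0\times T_0)\,P_z(S_1\times T_1)\le P_z(S_0\times T_1)\,P_z(S_1\times T_0).\tag{8}$$
The left side vanishes almost everywhere outside $Q=Z(N^0)\cap Z(N^1)$. If the pair is not balanced, then $Q\subseteq O_J(L)$. So assume that it is balanced.

The measures $m_{jk}=Z^{jk}_*(P|_{S_j\times T_k})$ are the four measures of Section 4.2 for the spread measures $(\alpha_j)_*(P_J|_{S_j})$ and $(\beta_k)_*(P_{\overline J}|_{T_k})$. By (7), on $Q\setminus O_J(L)$ we have
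$$m_{jk}\le Z_*(P|_{S_j\times T_k})=P_z(S_j\times T_k)\,\lambda(\mathrm dz),$$
with equality for $j=k$. Theorem 4.6 and balance give $\rho_{00}\rho_{11}=\rho_{01}\rho_{10}$ for the densities with respect to $\lambda$ on this set. This proves (8).

Let the sets range over countable generating algebras, and the charts over all pairs. Let $\sigma$ be the map that exchanges the $\overline J$-coordinates of two points. By the monotone class theorem, (8) gives $P_z\times P_z\le\sigma_*(P_z\times P_z)$ on every $N^0\times N^1$, for $\lambda_L$-almost every $z\notin O_J(L)$. These sets carry $P_z\times P_z$, and both sides are probability measures. So the two measures are equal.

Thus $\omega_J\omega'_{\overline J}$ has law $P_z$ under $P_z\times P_z$. In particular it is almost surely regular, and then it satisfies (6). □

## 6.3 Completeness

**Theorem 6.3.1**: Let $P$ be of Lebesgue type. For $\lambda_L$-almost every $z\in O_J(L)$, the set $J$ does not split $P_z$.

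*Proof*: By Fubini's theorem, for $\lambda_L$-almost every $z$, the restriction of $P_z$ to each $L$-chart $N$ is equivalent to Lebesgue measure on $N\cap Z^{-1}(z)$. We consider only those $z$ for which this holds and $P_z$ is carried by $Z^{-1}(z)$.

Suppose that $J$ splits $P_z$. Then (6) holds for $(P_z\times P_z)$-almost every pair. Every pair of points of $L$-charts over $z$ lies in the support of this measure. By continuity, alternative 2 does not occur over $z$.

Suppose now that the theorem fails. There are only countably many charts. So there are an unbalanced pair $N^0,N^1$ and a Borel set $H\subseteq Z(N^0)\cap Z(N^1)$ with $\lambda_L(H)>0$ such that $J$ splits $P_z$ for all $z\in H$.

For $z\in H$, the restriction of $P_z$ to $N^j$ is a product measure with support $N^j\cap Z^{-1}(z)$. So both charts are rectangular. Moreover, the restriction of $P_z$ to $N^j_J\times N^k_{\overline J}$ is nonzero and is carried by
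$$\{\alpha_j=\phi_j(z),\ \beta_k=\psi_k(z)\}.\tag{9}$$
Hence $\alpha_j\times\beta_k$ takes values in $(\phi_j,\psi_k)(L)$ on a set of positive $P$-measure. Since $P$ is spread on this box, $(\phi_j,\psi_k)$ is surjective. The target dimensions of $(\phi_0,\psi_1)$ and $(\phi_1,\psi_0)$ add up to $2\dim L$, so both maps are bijective.

By (7) and (9), the images of $P|_{N^j_J\times N^k_{\overline J}}$ under $Z^{jk}$ and under $Z$ agree on $H$. Their densities with respect to $\lambda$ are $\rho_{jk}=P_z(N^j_J\times N^k_{\overline J})>0$. Since $P_z$ is a product, $\rho_{00}\rho_{11}=\rho_{01}\rho_{10}$. Now (3) shows that the pair is balanced, a contradiction. □

**Corollary 6.3.2** (transfer): For a fixed frame the following are equivalent.

1. $X\perp\!\!\!\perp_PY\mid Z$ for all $P$ that fit the frame.
2. $X\perp\!\!\!\perp_PY\mid Z$ for all $P$ of Lebesgue type.
3. $\bigcap_{J\subseteq I}O_J(L)=\emptyset$ for all $L$.

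*Proof*: Clearly 1 implies 2, and 3 implies 1 by Theorem 6.2.1. Assume 2, and let $P$ be of Lebesgue type. Theorem 3.2, applied on $\tilde\Omega$, and Theorem 6.3.1 show that $\bigcap_JO_J(L)$ is a $\lambda_L$-nullset. This set is open and is covered by images of $L$-charts, on which $\lambda_L$ is equivalent to Lebesgue measure. So it is empty. □

## 6.4 The fundamental theorem

It remains to compare obstructions with germs.

**Lemma 6.4.1**: If $J$ separates at $\zeta=(z;e_1,\dots,e_l)$, then $z\notin O_J(L_\zeta)$ for every frame.

*Proof*: Put $L=L_\zeta$. Let $N$ be an $L$-chart and let $\omega\in N$ lie over $z$. Choose a basis of the direction of each $N_i$. Select $l$ of these vectors whose images under the linear part of $Z$ form a basis of the direction of $L$. Inverting $Z$ on the affine subspace that they span through $\omega$ gives a section $s$ with $s(z)=\omega$.

One selection gives a section $s$ with $\dim s_J(L)=\dim W_J$. Another gives a section $t$ with $\dim t_{\overline J}(L)=\dim W_{\overline J}$. By (4), $\operatorname{vol}(s_Jt_{\overline J})>0$, so these dimensions add up to $l$. Hence $N$ is rectangular.

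Now let $\omega\in N^0$ and $\omega'\in N^1$ lie over $z$, with sections $s^0,s^1$ constructed as above. Then $\alpha_j\circ s^j_J=\phi_j$ and $\beta_k\circ s^k_{\overline J}=\psi_k$. The map $\alpha_j$ is a bijection from $s_J^j(L)$ to its target, with absolute determinant $c_j$, say. Define $c'_k$ in the same way for $\beta_k$. Since
$$(\phi_j,\psi_k)=(\alpha_j\times\beta_k)\circ(s^j_Js^k_{\overline J}),$$
equation (4) shows that all four maps are bijective, with $\Delta_{jk}=c_jc_k'\operatorname{vol}(s^j_Js^k_{\overline J})$, and that the pair is balanced.

Finally, suppose that $\omega_J\omega'_{\overline J}$ is regular. Then both sides of (5) for $s^0,s^1$ are continuous at $z$. They agree at $\zeta$, so they agree at $z$. This is (6). □

**Lemma 6.4.2**: If no $J$ separates at $\zeta$, then $\bigcap_JO_J(L_\zeta)\neq\emptyset$ for some frame with finitely many sheets.

*Proof*: Put $L=L_\zeta$. For each $J$ choose a pair of sections that violates (4) or (5). Let the frame consist of the subspaces $s_i(L)$, where $s$ runs through the chosen sections.

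There is a nonempty open set $O\subseteq L$ on which every chosen $s$ takes values in $\Omega$ and satisfies $Z\circ s=\mathrm{id}$, and on which every chosen violation of (5) occurs at each point. Each chosen section maps $L$ bijectively onto a product of subspaces of the frame. So does each mixture of two of them that has positive volume. After removing finitely many hyperplanes from $O$, all these maps take only regular values on $O$.

Let $z\in O$, and let $s,t$ be the pair chosen for $J$. On a chart around $s(z)$ we have $Z=s^{-1}$. So it is a rectangular $L$-chart with $(\phi,\psi)=(s_J,s_{\overline J})$. The same holds for $t$. The two charts are balanced exactly when (4) holds. If (4) holds, then (5) fails, and the regular point $(s_Jt_{\overline J})(z)$ violates (6). In both cases $z\in O_J(L)$. □

**Theorem 6.4.3** (fundamental theorem without a reference measure): Let $I$ be finite, let the $\Omega_i$ be polyhedral sets, and let $X,Y,Z$ be piecewise affine. Then
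$$\forall P\in\Pi:\ X\perp\!\!\!\perp_PY\mid Z\quad\Longleftrightarrow\quad\forall\zeta:\ \mathcal H(X|\zeta)\cap\mathcal H(Y|\zeta)=\emptyset .$$
If the right side fails, then the independence fails for some $P\in\Pi$ with flat marginals.

*Proof*: Suppose that the histories are disjoint at all germs. Every point $z$ of an affine subspace $L$ is the base point of a germ with $L_\zeta=L$. By Lemmas 5.6 and 6.4.1, condition 3 of Corollary 6.3.2 holds for every frame. Every $P\in\Pi$ is the image of a measure that fits some frame, so the independence holds for $P$.

Suppose that the histories meet at some germ. By Lemmas 5.6 and 6.4.2, condition 3 fails for a finite frame. So the independence fails for a measure of Lebesgue type, and the image of this measure in $\Omega$ has flat marginals. □

# 7 Properties of the history

The following corollary completes the proof of Theorem 1.2.

**Corollary 7.1** (decidability): There is an algorithm that, given polyhedral $\Omega_i$ and piecewise affine $X,Y,Z$ with rational coefficients, decides whether $X\perp\!\!\!\perp_PY\mid Z$ for all $P\in\Pi$.

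*Proof*: Germs, and affine maps on $L_\zeta$, are described by boundedly many real numbers. Whether $\operatorname{vol}(s)>0$ is a condition on ranks, and in that case $\operatorname{vol}(s)^2$ is a quotient of Gram determinants. The phrase "at $\zeta$" is a quantification over $\varepsilon$. So the statement that some $J$ separates at each germ is a first-order sentence about the real field. Such sentences are decidable [13]. □

**Corollary 7.2** (densities suffice): Let $\Omega_i=\mathbb R^{d_i}$. If $X\perp\!\!\!\perp Y\mid Z$ for all product laws with positive densities, then this holds for all product laws whose marginals vanish on hyperplanes. For real $U_i$ these are all the atomless laws.

*Proof*: Apply Corollary 6.3.2 to the frame with the single sheet $\mathbb R^{d_i}$ for each $i$. □

The histories of germs bound the history of every reference measure.

**Corollary 7.3**: Let $P$ fit a frame. For $\lambda_L$-almost every $z$, and every germ $\zeta$ with base point $z$ and $L_\zeta=L$, the value of $\mathcal H_P(X|Z)$ at $z$ is contained in $\mathcal H(X|\zeta)$.

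*Proof*: Take $Y$ constant. Then $\mathcal H(X|\zeta)$ separates at $\zeta$. By Lemma 6.4.1 and Theorem 6.2.1, it splits $P_z$. □

Next we compute the sections in a family of examples. In a *switching model*, $\Omega_i=\{0,1\}\times\mathbb R^{p_i}$, and we are given linear maps $\phi_i^0,\phi_i^1:\mathbb R^n\to\mathbb R^{p_i}$ such that $\Phi^a=(\phi_i^{a_i})_i$ is bijective for every $a\in\{0,1\}^I$. For $U_i=(a_i,\xi_i)$ we put $Z=(\Phi^a)^{-1}(\xi)$. We call $a_i$ the *label* of $U_i$.

**Lemma 7.4**: In a switching model, let $W$ be the direction of $L_\zeta$. The sections correspond to the label vectors $a$ with
$$\sum_i\dim\phi_i^{a_i}(W)=\dim W .$$
These form a product set, possibly empty. The weight of $a$ is the factor by which $\Phi^a$ multiplies volume on $W$.

*Proof*: The labels of a section are constant, and $Z\circ s=\mathrm{id}$ forces $s_i=(a_i,\phi_i^{a_i})$. The sum is always at least $\dim W$. So if equality is attained, it is attained exactly when every summand is minimal. □

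**Example 7.5**: Consider Example 1.1 with vectors $x,y$ and matrices $A,B$ such that $1-BA$ is invertible. We claim that

> $U_1\perp\!\!\!\perp U_2\mid Z$ for all product laws if and only if every complex eigenvalue of $1-BA$ has modulus one.

If one of the labels is constant on the sections, then the history of that factor is empty. Otherwise all four label pairs are sections. This means that $W=W_1\times W_2$ with $AW_1\subseteq W_2$ and $BW_2\subseteq W_1$. The weights are then $1,1,1$ and $|\det((1-BA)|_{W_1})|$, and the histories are disjoint exactly when the last weight is one. Every $BA$-invariant subspace occurs as $W_1$, with $W_2=AW_1$. The claim follows.

For scalars the condition is $AB\in\{0,2\}$. For $1-BA=\operatorname{diag}(2,\frac12)$, the independence holds for all discrete laws and for all laws with densities, but not for all laws.

# 8 A counterexample

Mayer conjectured that a reference-free history exists as a map from events to subsets of $I$, and that the histories $\mathcal H_P$ are related to it as densities are to a measure [3, Conjecture 10.6.1]. The conjecture is stated informally. We read it as requiring at least the following of the maps $h_X,h_Y$ that belong to $X,Y$ given $Z$.

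1. For all $P\in\Pi$ and all Borel sets $C$, we have $\mathcal H_P(X|Z)\subseteq h_X(C)$ and $\mathcal H_P(Y|Z)\subseteq h_Y(C)$ at $P$-almost every point of $C$.
2. If $X\perp\!\!\!\perp_PY\mid Z$ for all $P\in\Pi$, then $\Omega$ is covered by countably many Borel sets $C$ with $h_X(C)\cap h_Y(C)=\emptyset$.

In the following example the independence always holds, but a third factor belongs with $X$ under one measure and with $Y$ under others.

**Example 8.1**: Let $I=\{1,2,3\}$, and write $z=(x,y,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. Put $e=(1,\frac23)$ and $R=\operatorname{diag}(-1,\frac12)$. Consider the switching model with labels $a,b,c$ and maps
$$\phi_1^a=x+aw_2,\qquad\phi_2^b=y+bw,\qquad\phi_3^c=w+c(xe+Ry).$$
The joint map has determinant $(1+bc)(1-\frac23ac-\frac12bc)$, whose absolute value is $3^{-ac}$. It preserves the plane $W_0=\{x=y_2=w_2=0\}$ and has determinant $2^{bc}$ there. Let $X=a$ and $Y=b$.

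**Theorem 8.2**: In Example 8.1, $X\perp\!\!\!\perp_PY\mid Z$ for all $P\in\Pi$. However, any maps $h_X,h_Y$ with property 1 satisfy $3\in h_X(C)\cap h_Y(C)$ for every $C$ of positive Lebesgue measure. In particular, properties 1 and 2 are incompatible.

*Proof*: We check the criterion of Theorem 6.4.3, using Lemma 7.4. We may assume that both values of $a$ and both values of $b$ occur among the sections. Otherwise one of the two histories is empty. There are three cases.

*Only $c=0$ occurs.* The section $(0,0,0)$ gives $W=W_x\times W_y\times W_w$. The other sections give $W_w\subseteq W_y$, and $w_2\in W_x$ for $w\in W_w$. So the joint maps are unipotent on $W$, and all weights equal one.

*Both values of $c$ occur.* In addition to the preceding conditions, $W_xe+RW_y\subseteq W_w$. So $W_y=W_w$, and this subspace is $R$-invariant. If $W_x\neq0$, it contains $e$, and $W=\mathbb R^5$. If $W_x=0$, it lies in the first coordinate axis, and $W$ is $0$ or $W_0$. For $W=\mathbb R^5$, $0$ and $W_0$ the weights are $3^{-ac}$, $1$ and $2^{bc}$.

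*Only $c=1$ occurs.* Use the coordinates $(x,y,w')$ with $w'=\phi_3^1$. In them $W=W_x\times W_y\times W_{w'}$, and
$$3\phi_1^1=x-\tfrac32y_2+3w_2',\qquad(1-R)^{-1}\phi_2^1=y-x\,(\tfrac12,\tfrac43)+(1-R)^{-1}w'.$$
Using these maps in place of $\phi_1^1$ and $\phi_2^1$ multiplies the weights by a function of $a$ and a function of $b$. By the rank condition, they map $W$ onto $W_x$ and $W_y$. The resulting determinants on $W$ equal one, except when $a=b=1$ and $W_x\ne0$. In that case the determinant is $1-\frac32\cdot\frac43=-1$.

In every case $\{1\}$ or $\{1,3\}$ disintegrates the germ. This set generates $X$ and its complement generates $Y$. So the independence holds for all $P\in\Pi$.

Let $\mathbb P$ be a product measure with positive densities. Under $\mathbb P_z$, the probability of $(a,b,c)$ is $3^{-ac}$ times a product of positive functions of the single labels. So $3\in\mathcal H_{\mathbb P}(X|Z)$ almost surely.

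For a plane $L$ parallel to $W_0$, let $P^L$ be of Lebesgue type for the frame with the sheets $\{j\}\times\phi_i^j(L)$, $j\in\{0,1\}$. It is equivalent to Lebesgue measure on the eight planes that make up $Z^{-1}(L)$. Its conditional laws have the factor $2^{bc}$ in place of $3^{-ac}$. So $3\in\mathcal H_{P^L}(Y|Z)$ almost surely.

If $\mathbb P(C)>0$, then by Fubini's theorem $P^L(C)>0$ for some $L$. Property 1 gives $3\in h_X(C)\cap h_Y(C)$. □

Germs avoid the problem because two germs with the same base point can have different histories.

# 9 Applications

A structural causal model consists of equations $V_i=F_i(U_i,V_{\mathrm{PA}(i)})$ with independent noise variables $U_i$ [4]. Call it *piecewise affine* if there are finitely many equations, all variables range over polyhedral sets, the $F_i$ are piecewise affine, and the system has exactly one solution for each value of $U$. The last condition is automatic for acyclic models, but cycles are allowed.

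**Theorem 9.1**: In a piecewise affine structural causal model, let $X,Y,Z$ be piecewise affine functions of $(U,V)$. Then $X\perp\!\!\!\perp Y\mid Z$ holds for all noise laws if and only if the histories of $X$ and $Y$ are disjoint at all germs. For rational coefficients this is decidable.

*Proof*: The graph of the solution map $U\mapsto V$ is a polyhedral set. A polyhedron contained in the graph of a function is the graph of an affine function on a polyhedron. So $X,Y,Z$ are piecewise affine functions of $U$, and Theorem 1.2 applies. □

This gives a sound and complete separation criterion for such models with fixed mechanisms. It accounts for deterministic relations, cancellations along paths and feedback, and it applies to derived variables such as residuals.

All statements are unchanged if each $U_i$, or any of $X,Y,Z$, is recoded by a Borel isomorphism. Taking logarithms therefore covers models that are built from products, powers, maxima and minima of positive variables. For max-linear networks, Corollary 6.3.2 gives a criterion under atomless noise for all variables of this kind, in addition to the nodes treated in [9].

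# 10 Further work

## 10.1 Nonlinear variables

We have not treated nonlinear maps, and some regularity is needed for flat laws to suffice. To see this, take Example 1.1 with $AB=\frac14$ and transport each factor to the Cantor set by a Borel isomorphism. Extend $Z$ to $\mathbb R^2$ so that it reveals $U$ outside the square of the Cantor set. A flat law is purely atomic on the Cantor set, so the independence holds for all flat laws. It fails for the transported Gaussian laws.

We do not know whether flat laws suffice for semialgebraic functions of real variables. Our proof uses that the fibres of $Z$ are parallel within a chart, which reduces the problem to four measures at a time.

## 10.2 Complexity and infinite families

Corollary 7.1 relies on a general decision procedure for the real field, and the complexity of the problem remains open. So does the case of variables that depend on infinitely many factors.

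# A Standard facts about measures

**Lemma A.1**: Every finite measure on $\mathbb R^d$ is a countable sum of measures that are spread on distinct affine subspaces. Measures that are spread on distinct affine subspaces are mutually singular. Spreadness passes to absolutely continuous measures, to products, and to images under affine surjections.

*Proof*: Suppose that a measure vanishes on all affine subspaces of dimension less than $n$. Then distinct $n$-dimensional subspaces meet in nullsets, so only countably many have positive measure, and the restrictions to them are spread. Subtracting these and increasing $n$ gives the decomposition. If $L\neq L'$, then $L\cap L'$ is empty or a proper subspace of one of the two, which gives singularity. The statement on products follows from Fubini's theorem, and the other two are immediate. □

**Lemma A.2**: The function $d_\mu$ is subadditive and lower semicontinuous. Let $V$ be a subspace, and let $\bar\mu$ be the projection of $\mu$ along $V$ to a complement.

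1. $\mu$ is continuous along $V$ if and only if $\mu\ll\bar\mu\times\mathrm{Leb}_V$. This holds as soon as $\mu\ll\eta\times\mathrm{Leb}_V$ for some finite $\eta$.
2. Continuity along $V$ passes to absolutely continuous measures, and to linear images along the image of $V$. Continuity along two subspaces implies continuity along their sum.
3. Let $\mu|_S$ and $\mu|_{S^c}$ be the absolutely continuous and singular parts of $\mu$ with respect to $\bar\mu\times\mathrm{Leb}_V$. Every $\mu'\ll\mu$ that is continuous along $V$ is carried by $S$.
4. If $\mu$ is a probability measure and $d_\mu(tv)\le\frac12$ for all $t\in[0,1]$, then a nonzero restriction of $\mu$ is continuous along $v$.

*Proof*: Subadditivity is the triangle inequality. Lower semicontinuity holds because $d_\mu(v)$ is the supremum of $|\int f\,\mathrm d\mu_v-\int f\,\mathrm d\mu|$ over continuous $0\le f\le1$.

If $\mu$ is continuous along $V$, it is the limit in total variation of its averages over small balls of $V$, and these are absolutely continuous with respect to $\bar\mu\times\mathrm{Leb}_V$. The converse in 1 is the continuity of translation in $L^1$. Statement 2 follows from 1 and the definition. For 3, note that $\mu'\ll\bar\mu'\times\mathrm{Leb}_V\ll\bar\mu\times\mathrm{Leb}_V$. In 4, the average $\int_0^1\mu_{tv}\,\mathrm dt$ is continuous along $v$. It has distance at most $\frac12$ from $\mu$, so it is not singular to $\mu$. □

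**Lemma A.3**: Let $m$ be a finite measure on $\mathbb R^n$, let $m'\ll m$ be finite, and let $C>1$. For $m$-almost every $z$, the balls $D_r$ around $z$ satisfy
$$\lim_{r\to0}\frac{m'(D_r)}{m(D_r)}=\frac{\mathrm dm'}{\mathrm dm}(z),\qquad\liminf_{r\to0}\frac{m(D_{Cr})}{m(D_r)}<\infty .$$

*Proof*: The first statement is the Besicovitch differentiation theorem [14, Chapter 2]. That theorem also shows that $\mathrm{Leb}(D_r)/m(D_r)$ has a finite limit $m$-almost everywhere. At a point where the second ratio tends to infinity, $m(D_r)=o(r^n)$, so this limit is infinite. □
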